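# Stokes systems in stress form with hinge-free viscosity: spectral outliers and a solver faster than nested dissection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Taylor–Hood $\mathbb P_2$–$\mathbb P_1$ approximation of the variable-viscosity Stokes problem, in stress or gradient form, on a square or cube with no-slip walls. The viscosity is given on a grid of voxels. Its contrast and geometry are arbitrary, apart from a local condition that forbids checkerboard contacts. For every $\eta>0$, a randomized algorithm solves the system with $N$ unknowns to relative accuracy $\epsilon$ in $O(N^{4/3+\eta}\log(2/\epsilon))$ exact arithmetic operations in three dimensions, and in $O(N^{6/5+\eta}\log(2/\epsilon))$ in two. Fast matrix multiplication lowers $6/5$ to $1.086$. These bounds are independent of the contrast and smaller than those of nested dissection. We also locate every eigenvalue of the mass-preconditioned Schur complement, uniformly in the mesh and the contrast, up to a factor polynomial in the number of voxels. The locations are given by the persistence barcode of the logarithm of the viscosity.

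## 1. Introduction

Creeping flows in the Earth's mantle and in ice sheets involve viscosities that range over many orders of magnitude. We consider
$$-\nabla\cdot(\mu\,\mathrm Du)+\nabla p=g,\qquad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
In the *stress form*, which is the physical model, $\mathrm Du=\frac12(\nabla u+\nabla u^T)$, with the usual factor $2$ absorbed in $\mu$. In the *gradient form*, $\mathrm Du=\nabla u$. Our results hold for both. We choose the unit of length so that $\Omega=(0,n)^d$, with $d\in\{2,3\}$ and an integer $n\ge2$. The closed unit cubes of the integer grid are called *voxels*.

For $d=2$, cut each voxel along its diagonals. For $d=3$, cut its faces in this way and join the pieces to its centre. This gives the *macro mesh*. Let $V_h\subset H^1_0(\Omega)^d$ and $Q_h$ be the Taylor–Hood spaces on any conforming refinement of it, graded or not, with shape-regularity constant at most $\gamma$. Their total dimension is $N\ge n^d$. Up to the sign of the pressure, the discrete problem has the matrix
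$$\mathcal A=\begin{bmatrix}A&B^T\\B&0\end{bmatrix},\qquad \langle Au,v\rangle=\int_\Omega\mu\,\mathrm Du:\mathrm Dv,\qquad \langle Bu,p\rangle=\int_\Omega p\,\nabla\cdot u .$$
We write $S=BA^{-1}B^T$, and $M$ for the $\mu^{-1}$-weighted pressure mass matrix. Whenever $S$ or $\mathcal A$ is inverted, pressures are taken modulo constants.

Ferri, Giraudo, Loi, Kuchta and Serra-Capizzano [1] compute the Weyl symbols of $A$ and $B$ for the planar gradient form. They are motivated by an experiment with the standard preconditioner $\operatorname{diag}(A,M)^{-1}$: the condition number blows up with the contrast, while the MINRES iteration count grows slowly. This raises two questions. How does the viscosity determine the preconditioned spectrum? How fast can the system be solved when the contrast is unrestricted? We address both for the following class.

**Definition 1.1.** The viscosity is *hinge-free*, with constant $\gamma\ge1$, if there are numbers $\mu_K>0$ with two properties.

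1. On each voxel $K$ we have $\gamma^{-1}\mu_K\le\mu\le\gamma\mu_K$.
2. Any two voxels $K,K'$ with a common vertex $z$ are joined by two paths of face-adjacent voxels containing $z$. On one path all values are at least $\gamma^{-1}\min(\mu_K,\mu_{K'})$. On the other they are at most $\gamma\max(\mu_K,\mu_{K'})$.

This is quasi-monotonicity [2] of both $\mu$ and $1/\mu$. It holds if $|\nabla\log\mu|\le1$. It also allows jumps of any size, any number of inclusions, and walls, channels and necks one voxel wide.

Every array of voxel values becomes hinge-free if one inserts a layer between consecutive slices in each direction and gives each new voxel the largest original value that it touches. Indeed, the values around each vertex are then monotone in each coordinate.

Let $\omega\in(2,3]$ be such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. The symbol $\simeq$ denotes spectral equivalence.

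**Theorem 1.2.** *Let $\mu$ be hinge-free and let $\eta>0$. Put $\theta=4$ if $d=3$, and $\theta=4\omega/(\omega+2)$ if $d=2$. A randomized algorithm constructs, with probability at least $1-1/N$, symmetric operators $P_A\simeq A^{-1}$ and $P_S\simeq S^{-1}$. Their construction and each application take*
$$W=(N+n^{\theta+\eta})(\log N)^{O(1)}$$
*exact arithmetic operations. MINRES preconditioned by $\operatorname{diag}(P_A,P_S)$ reduces the error in the norm $(\langle Au,u\rangle+\langle Sp,p\rangle)^{1/2}$ by a factor $\epsilon$ in $O(\log(2/\epsilon))$ iterations. All constants depend only on $\gamma,\eta,\omega$.*

The cost is thus nearly linear once $N\ge n^{\theta+\eta}$. The worst case is $N\approx n^d$, when the viscosity varies on the scale of the mesh. There we fall short of nearly linear time, and the exponents of $N$ are as follows, up to $\eta$. The value $\omega=2.372$ is admissible by [3].

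| | $d=2$, $\omega=3$ | $d=2$, $\omega=2.372$ | $d=3$, $\omega=3$ | $d=3$, $\omega=2.372$ |
|---|---|---|---|---|
| Nested dissection [4, 5] | 3/2 | 1.186 | 2 | 1.582 |
| Theorem 1.2 | 6/5 | 1.086 | 4/3 | 4/3 |

We turn to the spectrum. For an interior face $f$, let $\mu_f$ be the larger of the two adjacent values $\mu_K$. Start with each voxel as its own cluster, and visit the faces in order of increasing $\mu_f$. Whenever $f$ joins two different clusters, with minimum values $a$ and $a'$, merge them and record the ratio $\mu_f/\max(a,a')$. Sort these ratios as $\chi_1\ge\dots\ge\chi_{n^d-1}\ge1$, and put $\chi_j=1$ for $j\ge n^d$.

A ratio larger than $1$ compares a pocket of low viscosity with the lowest pass leading out of it to a pocket at least as deep. The logarithms of these ratios are the lengths of the finite bars in the zero-dimensional persistence barcode [6] of $\log\mu_K$.

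**Theorem 1.3.** *Let $\mu$ be hinge-free, and let $\lambda_1\le\lambda_2\le\cdots$ be the positive eigenvalues of $M^{-1}S$. There is $C=C(\gamma)$ such that, for all $j$,*
$$C^{-1}n^{-4d}\,\chi_j^{-1}\le\lambda_j\le Cn^{3d+4}\,\chi_j^{-1}.$$
*In exact arithmetic, MINRES preconditioned by $\operatorname{diag}(A,M)^{-1}$ reduces the preconditioned residual by a factor $\epsilon$ within*
$$C(n,\gamma)\Big(\log(2/\epsilon)+\sum_j\log\chi_j\Big)$$
*iterations.*

**Example 1.4.** The discontinuous case of [1, Example 1] has a strip of viscosity $\mu_1$ separating two regions of viscosity $\mu_0<\mu_1$. It is hinge-free with $n=20$. Here $\chi_1=\mu_1/\mu_0$, and all other ratios equal $1$. On all our meshes there is therefore one eigenvalue of order $\mu_0/\mu_1$, and the others are of order one. The condition number grows linearly with the contrast, and the iteration count at most logarithmically.

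### Robust preconditioners and graph Laplacians

The weighted mass matrix is analysed in [7] for two phases with a fixed interface, and in [8] for regular viscosities. Weighted BFBT [9] and augmented Lagrangian methods [10] perform much better on difficult benchmarks, but have no contrast-independent cost bound for the class above. For instance, the estimate in [9] contains $\|\nabla\mu\|_\infty$ and weighted Poincaré and Korn constants. Spectral coarse spaces [11] give contrast-independent condition numbers, but the size of the coarse problem depends on the geometry. The recent inequality of Xin, Xie and Gong [12] treats complicated domains with constant viscosity.

Scalar diffusion is better understood. It reduces to a graph Laplacian [13], which can be solved in nearly linear time for any weights [14, 15]. Rigid rotations obstruct this reduction. Daitch and Spielman [16] and Kyng, Peng, Schwieterman and Zhang [17] improve on classical nested dissection for well-shaped trusses with bounded stiffness ratios. General trusses, with their exact hinges, are as hard as general linear systems [18]. For viscosities in our class that vary on the scale of the mesh, we know of no earlier contrast-independent bound for the stress form that is better than nested dissection.

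Laws that relate small eigenvalues to barcodes are known for Witten Laplacians [19], and contrast-induced outliers are known for scalar diffusion [20]. The new step here is a comparison of the nonlocal matrix $S$ with a scalar Laplacian that does not involve the contrast.

Section 2 describes the method, and Section 3 collects tools. Section 4 reduces the system to a network and proves the central estimate. Sections 5 and 6 prove Theorems 1.3 and 1.2. Section 7 lists open problems.

## 2. Methodology and notation

The argument has three steps.

1. We reduce the system to a network with one rigid motion per grid vertex and one pressure per voxel.
2. Rigid motions are divergence-free, so they have explicit potentials. With these we move the velocity–pressure coupling onto the boundaries of blocks of side $H$. The error bound does not involve the contrast.
3. We modify the energy so that this error is harmless. Inside each block only scalar Laplacians then remain. We eliminate the block interiors and recurse on $H$.

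We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\gamma$, and in Section 6 also on $\eta$ and $\omega$. We write $a\simeq b$ if $a\lesssim b\lesssim a$. Symmetric matrices are compared as quadratic forms, and $\|x\|_T^2=\langle Tx,x\rangle$. The notation $\tilde O$ hides powers of $\log N$.

The Schur complement of $T$ on an index set $Y$ is defined by
$$\|y\|_{\operatorname{Sc}(T,Y)}=\min\{\|x\|_T: x|_Y=y\}.$$
It is monotone in $T$. If $T$ is positive definite, then $\operatorname{Sc}(T,Y)^{-1}$ is the principal submatrix of $T^{-1}$ on $Y$.

A positive definite $T$ is *solvable at cost $w$* if we have constructed a symmetric linear operator $Z\simeq T^{-1}$ that can be applied in $w$ operations.

From now on, vertices $z$, edges $e$ and faces $f$ are those of the voxel grid. Faces have dimension $d-1$, and cells of dimension $d-2$ are called *ridges*. We put $\mu_e=\max_{K\supset e}\mu_K$. Thus $\mu_e\ge\mu_f$ whenever $e\subset f$.

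## 3. Spectral analysis tools

### 3.1 Approximation of inverses

We use two standard facts. The first is the fictitious space lemma [21]:
$$\|x\|_T^2\simeq\min\Big\{\sum_i\|x_i\|_{T_i}^2:\sum_iE_ix_i=x\Big\}\quad\Longrightarrow\quad T^{-1}\simeq\sum_iE_iT_i^{-1}E_i^T.\tag{1}$$

The second is Chebyshev acceleration. Let $T,Z$ be positive definite, with the spectrum of $ZT$ in a known interval $[a,\kappa a]$. Then there is a polynomial $\pi$ of degree $O(\sqrt\kappa\log(2/\epsilon))$ with
$$(1-\epsilon)T^{-1}\le\pi(ZT)Z\le T^{-1}.\tag{2}$$

### 3.2 Graph Laplacians

**Theorem 3.1.** *Let $\Delta$ be the Laplacian of a connected graph with $m\le N^{O(1)}$ edges and arbitrary positive weights. Let $Y$ be a nonempty set of vertices, with complement $I$.*

*(a) [15, Theorem 3.1] After $\tilde O(m)$ operations, $\Delta_{II}$ is solvable at cost $\tilde O(m)$.*

*(b) [22, Theorem 2.2] In $\tilde O(m)$ operations one obtains a Laplacian on $Y$ that has $\tilde O(|Y|)$ edges and is within a factor $2$ of $\operatorname{Sc}(\Delta,Y)$.*

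*(c) [23] In $m^{1+o(1)}$ operations one obtains a reweighted minor with $\tilde O(|Y|)$ edges, in which the vertices of $Y$ remain distinct, and whose Schur complement on $Y$ is within a factor $2$ of $\operatorname{Sc}(\Delta,Y)$.*

*The failure probability is at most any prescribed inverse power of $N$ in (a) and (b), and at most $1/2$ in (c).*

For (a), apply the cited theorem with $Y$ merged into one vertex, and restart runs that take much longer than expected. We call $\Delta_{II}$ a *grounded Laplacian*.

**Theorem 3.2** ([4, 5]). *Let a positive definite matrix consist of blocks of bounded size, whose nonzero pattern is a planar graph with $m$ vertices. It can be factored in $O(m^{\omega/2})$ operations, after which each solve takes $O(m\log m)$.*

We also need an extension operator whose cost does not depend on the weights.

**Lemma 3.3.** *In the setting of Theorem 3.1, $\tilde O(m)$ operations produce a linear map $\mathcal E$ with $(\mathcal Ey)|_Y=y$ and $\|\mathcal Ey\|_\Delta\le2\|y\|_{\operatorname{Sc}(\Delta,Y)}$. Both $\mathcal E$ and $\mathcal E^T$ can be applied in $\tilde O(m)$ operations.*

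*Proof.* Let $y^*$ be the harmonic extension of $y$. Take a maximum spanning tree of the graph with $Y$ merged. In the original graph it is a forest with one vertex of $Y$ in each tree. Let $\mathcal E_0y$ be the extension that is constant on each tree.

An edge between two trees closes a path between their roots, and it has the least weight on that path. By Cauchy–Schwarz along the path, it contributes at most $m\|y^*\|_\Delta^2$ to $\|\mathcal E_0y\|_\Delta^2$. Hence $v=\mathcal E_0y-y^*$, which is supported on $I$ and $\Delta$-orthogonal to $y^*$, satisfies $\|v\|_\Delta\le m\|y^*\|_\Delta$.

Use Theorem 3.1(a) and (2) to approximate $\Delta_{II}^{-1}$ by $Z$, with $\epsilon=1/(2m)$. Put $\mathcal Ey=\mathcal E_0y-Z(\Delta\mathcal E_0y)_I$. Then $\mathcal Ey-y^*=v-Z\Delta_{II}v$ has norm at most $\frac12\|y^*\|_\Delta$. ∎

### 3.3 Local stability

Every simplex of the mesh has a vertex in the interior of its voxel, because its macro simplex meets the voxel boundary in a single facet. The Taylor–Hood pair is therefore uniformly stable on each voxel [24].

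Explicitly, let $\bar p$ denote the voxelwise mean of $p\in Q_h$. For each $K$ there is $v_K\in V_h$, supported in $K$, with
$$\int p\,\nabla\cdot v_K=\|p-\bar p\|_{L^2(K)}^2,\qquad\|\nabla v_K\|_{L^2}\lesssim\|p-\bar p\|_{L^2(K)}.\tag{3}$$

## 4. The network structures

For a scalar or vector polynomial $X$ of degree at most two and $H\ge1$, put
$$|X|_{x,H}^2=|X(x)|^2+H^2|\nabla X(x)|^2+H^4|\nabla^2X|^2 .$$
By Taylor's formula,
$$|X|_{x,H}\simeq|X|_{y,H}\qquad\text{if }|x-y|\le2H.\tag{4}$$

Given a space $\mathcal P$ of such polynomials, consider families $X=(X_z)$ with $X_z\in\mathcal P$ and $X_z=0$ for $z\in\partial\Omega$. Let $[X]_e$ be the difference between the endpoints of $e$, and let $x_e$ be its midpoint. Define the positive definite matrix $G_H$ by
$$\|X\|_{G_H}^2=\sum_e\mu_e\,\big|[X]_e\big|_{x_e,H}^2,\qquad G=G_1 .$$
Unless stated otherwise, $\mathcal P$ is the kernel $\mathcal R$ of $\mathrm D$, and we write $r$ for $X$. The space $\mathcal R$ consists of the rigid motions in stress form and of the constants in gradient form.

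Give each interior face a unit normal $\nu_f$, pointing from a voxel $K$ to a voxel $K'$, and choose a vertex $z(f)\in f$. For a voxelwise constant $q$, put $[q]_f=q_K-q_{K'}$. Summing over interior faces, define
$$\|q\|_L^2=\sum_f\mu_f^{-1}[q]_f^2,\qquad \langle Fr,q\rangle=\sum_f[q]_f\int_fr_{z(f)}\cdot\nu_f,\qquad \Sigma=L+FG^{-1}F^T .$$
When $L$ or $\Sigma$ is inverted, we fix $q=0$ on one voxel. Then $L$ is a grounded Laplacian.

Let $\phi_z$ be the piecewise linear interpolant, on the macro mesh, of the multilinear hat function at $z$. These functions form a nonnegative partition of unity and reproduce affine functions.

### 4.1 The network structure of $A$

Put $Er=\sum_zr_z(z)\phi_z\in V_h$. For $u\in V_h$ define
$$\delta(u,r)^2=\sum_K\mu_K\sum_{z\in K}\|u-r_z\|_{H^1(K)}^2 .$$
Let $A_0$ be the matrix of $\int\mu\nabla u:\nabla v$ on $V_h$.

**Lemma 4.1.** *The following hold.*

*(a) $\|u\|_A+\|r\|_G\lesssim\delta(u,r)$, and $\big|\int q\,\nabla\cdot u-\langle Fr,q\rangle\big|\lesssim\delta(u,r)\|q\|_L$.*

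*(b) $\delta(Er,r)\lesssim\|r\|_G$.*

*(c) For every $u\in V_h$ there is $r$ with $\delta(u,r)\lesssim\|u\|_A$.*

*(d) $A^{-1}\simeq A_0^{-1}+EG^{-1}E^T$.*

*Proof.* (a) The bound on $\|u\|_A$ follows from $\mathrm Dr_z=0$. For $\|r\|_G$, estimate $[r]_e$ by the triangle inequality on a voxel $K\supset e$ with $\mu_K=\mu_e$.

The difference in the second assertion equals $\sum_f[q]_f\int_f(u-r_{z(f)})\cdot\nu_f$. Apply the trace inequality on an adjacent voxel with $\mu_K=\mu_f$, and then Cauchy–Schwarz.

(b) Let $z$ be a vertex of $K$. Since $r_z$ is affine, on $K$ we have
$$Er-r_z=\sum_{z'\in K}(r_{z'}-r_z)(z')\,\phi_{z'} .$$
Each $r_{z'}-r_z$ is a sum of differences along edges of $K$, and these edges have $\mu_e\ge\mu_K$.

(c) By Korn's or Poincaré's inequality, there is $\rho_K\in\mathcal R$ with $\|u-\rho_K\|_{H^1(K)}\lesssim\|\mathrm Du\|_{L^2(K)}$. The $L^2$ norm on a face is a norm on $\mathcal R$. So for face-adjacent voxels the trace inequality gives
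$$\|\rho_K-\rho_{K'}\|_{H^1(K)}\lesssim\|\mathrm Du\|_{L^2(K\cup K')}.$$
A voxel with a vertex on $\partial\Omega$ has a face on $\partial\Omega$. For such a voxel the same argument gives $\|u\|_{H^1(K)}\lesssim\|\mathrm Du\|_{L^2(K)}$, which bounds the terms with $z\in\partial\Omega$.

At an interior vertex, put $r_z=\rho_{K^+}$, where $K^+\ni z$ has the largest value. Any $K\ni z$ is joined to $K^+$ by a path around $z$ with values at least $\mu_K/\gamma$. Hence
$$\mu_K\|u-r_z\|_{H^1(K)}^2\lesssim\sum_{K'\ni z}\mu_{K'}\|\mathrm Du\|_{L^2(K')}^2 .$$
Sum over $K$ and $z$.

(d) We have $A\le A_0$ and $\|Er\|_A\lesssim\|r\|_G$. Conversely, for $r$ as in (c),
$$\|u-Er\|_{A_0}+\|r\|_G\lesssim\delta(u,r)+\delta(Er,r)\lesssim\|u\|_A .$$
Now apply (1). ∎

### 4.2 The network structure of $S$

Extend the seminorm of $S$ to all $p\in L^2(\Omega)$ by
$$\|p\|_S=\sup_{u\in V_h\setminus\{0\}}\frac{\int p\,\nabla\cdot u}{\|u\|_A}.$$
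Then $\|p\|_S\le\sqrt d\,\|p\|_M$, where $\|p\|_M^2=\int\mu^{-1}p^2$.

For a voxelwise constant $q$, put $Jq=\sum_zq_{K^-(z)}\phi_z\in Q_h$, where $K^-(z)\ni z$ has the smallest value. Any $K\ni z$ is joined to $K^-(z)$ across faces around $z$ with $\mu_f\le\gamma\mu_K$. Therefore
$$\|Jq-q\|_M\lesssim\|q\|_L.\tag{5}$$

**Lemma 4.2.** *For voxelwise constant $q$ and for $p\in Q_h$,*
$$\|q\|_S\simeq\|q\|_\Sigma,\qquad \|p\|_S^2\simeq\|p-\bar p\|_M^2+\|\bar p\|_\Sigma^2 .$$
*On functionals that annihilate constants, $S^{-1}\simeq M^{-1}+J\Sigma^{-1}J^T$.*

*Proof.* Let $\beta_f$ be the macro-mesh quadratic bubble of $f$ if $d=2$, and the macro-mesh hat function of the centre of $f$ if $d=3$. Normalize it by $\int_f\beta_f=1$. It vanishes on all other faces.

The field $u=\sum_f\mu_f^{-1}[q]_f\beta_f\nu_f$ satisfies $\int q\,\nabla\cdot u=\|q\|_L^2$ and $\|u\|_A\lesssim\|q\|_L$. Thus $\|q\|_L\lesssim\|q\|_S$. Lemma 4.1(a), combined with (b) and with (c), gives respectively
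$$\|F^Tq\|_{G^{-1}}\lesssim\|q\|_S+\|q\|_L,\qquad\|q\|_S\lesssim\|F^Tq\|_{G^{-1}}+\|q\|_L .$$
This proves the first equivalence.

Testing with $\sum_K\mu_K^{-1}v_K$, with $v_K$ from (3), gives $\|p-\bar p\|_M\lesssim\|p\|_S$. The second equivalence now follows from the triangle inequality.

Finally, (5) gives $\|Jq\|_S\lesssim\|q\|_\Sigma$. It also gives $\|p-J\bar p\|_M+\|\bar p\|_\Sigma\lesssim\|p\|_S$. Since $J$ preserves constants, (1) applies on $Q_h/\mathbb R$. ∎

### 4.3 The block structure of the coupling

Let $H\ge1$ be an integer. The hyperplanes on which a coordinate is a multiple of $H$ cut $\overline\Omega$ into closed blocks $\Omega_i$, with centres $y_i$. Let $\Gamma_H$ be the set of interior grid vertices on these hyperplanes. Then $|\Gamma_H|\le dn^d/H$. The set $\Gamma_1$ contains all interior vertices, and $\Gamma_H$ is empty for $H\ge n$.

**Theorem 4.3.** *There is an explicit matrix $F_H$ with $O(|\Gamma_H|)$ nonzero entries such that*
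$$|\langle(F-F_H)r,q\rangle|\lesssim H\,\|r\|_{G_H}\|q\|_L.\tag{6}$$
*It involves only the $r_z$ with $z\in\Gamma_H$, and the $q_K$ with $K$ touching $\Gamma_H$. In particular,*
$$L\le\Sigma\lesssim n^4L.\tag{7}$$

*Proof.* Each $\rho\in\mathcal R$ is affine and divergence-free. For any point $y$ it therefore equals $\operatorname{curl}\Psi_y\rho$, where
$$\Psi_y\rho(x)=\begin{cases}\det\big(\tfrac12\rho(y)+\tfrac12\rho(x),\,x-y\big),&d=2,\\[2pt] \big(\tfrac16\rho(y)+\tfrac13\rho(x)\big)\times(x-y),&d=3.\end{cases}$$
In the plane, $\operatorname{curl}=(\partial_2,-\partial_1)$. To check this, split $\rho$ into its constant and linear parts about $y$. For a divergence-free $v$ that is homogeneous of degree $k$, one has $\operatorname{curl}\det(v,x)=(k+1)v$ and $\operatorname{curl}(v\times x)=(k+2)v$. The formulas also show that
$$|\Psi_y\rho(x)|\lesssim H|\rho|_{x,H}\qquad\text{if }|x-y|\le H.\tag{8}$$

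Assign each interior face to a block containing it, and let $y(f)$ be the centre of that block. Orient the ridges $\tau$, and let $s_{f\tau}=\pm1$ be the incidence numbers. For $d=2$, integration over a ridge means evaluation. Stokes' theorem on each face gives
$$\langle Fr,q\rangle=\sum_f\sum_{\tau\subset f}s_{f\tau}[q]_f\int_\tau\Psi_{y(f)}r_{z(f)} .$$
Choose a vertex $z(\tau)$ of each ridge, and define
$$\langle F_Hr,q\rangle=\sum_f\sum_{\tau\subset f}s_{f\tau}[q]_f\int_\tau\Psi_{y(f)}r_{z(\tau)} .$$

The vertices $z(f)$ and $z(\tau)$ are joined by edges of $f$. By (4) and (8),
$$|\langle(F-F_H)r,q\rangle|\lesssim H\sum_f|[q]_f|\sum_{e\subset f}\big|[r]_e\big|_{x_e,H}.$$
Since $\mu_e\ge\mu_f$ for $e\subset f$, Cauchy–Schwarz gives (6).

Now collect the terms of $F_H$ by ridges. If $z(\tau)\in\partial\Omega$, they vanish. If $\tau$ is not contained in the boundary of a block, its four faces have the same $y(f)$. Its contribution is then a multiple of $\sum_{f\supset\tau}s_{f\tau}[q]_f$. This is the sum of the jumps of $q$ around a closed cycle, so it is zero. Only ridges with $z(\tau)\in\Gamma_H$ remain, which proves the assertions about the entries.

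Finally, $F_n=0$. Also $G_n\le n^2G$, because the elements of $\mathcal R$ are affine. So (6) with $H=n$ gives $FG^{-1}F^T\lesssim n^4L$, and (7) follows. ∎

## 5. Spectral analysis of $M^{-1}S$

*Proof of Theorem 1.3.* Put $m=n^d$ and $|p|_M=\min_{a\in\mathbb R}\|p-a\|_M$. The $\lambda_j$ are the min–max values of $\|p\|_S^2/|p|_M^2$ on $Q_h/\mathbb R$. They are at most $d$.

**A basis from the merges.** Give each cluster a representative voxel of minimum value. At a merge, keep the representative with the smaller value, breaking ties arbitrarily. For the merge with ratio $\chi_i$, introduce the following notation:

- $t_i$ is the value $\mu_f$ of its face;
- $K_i$ is the discarded representative, and $U_i$ is its cluster just before the merge;
- $K_i'$ is the retained representative.

Thus $\chi_i=t_i/\mu_{K_i}$. For a voxelwise constant $q$, put $\alpha_i=q_{K_i}-q_{K_i'}$. Following the successive representatives of a voxel gives a telescoping sum, so
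$$q=\text{const}+\sum_{i<m}\alpha_i\mathbf 1_{U_i}.$$

Every interior face bounding $U_i$ has $\mu_f\ge t_i$, and every voxel of $U_i$ has value at least $\mu_{K_i}$. Hence $\|\mathbf 1_{U_i}\|_L^2\lesssim m/t_i$ and $\|\mathbf 1_{U_i}\|_M^2\lesssim m\chi_i/t_i$.

Conversely, $K_i$ and $K_i'$ are joined across fewer than $m$ faces with $\mu_f\le t_i$. So $\alpha_i^2/t_i\le m\|q\|_L^2$. Since $\mu_{K_i'}\le\mu_{K_i}$, we also have $\chi_i\alpha_i^2/t_i\lesssim|q|_M^2$. Altogether,
$$m^{-2}\sum_i\frac{\alpha_i^2}{t_i}\lesssim\|q\|_L^2\lesssim m^2\sum_i\frac{\alpha_i^2}{t_i},\qquad m^{-1}\sum_i\frac{\chi_i\alpha_i^2}{t_i}\lesssim|q|_M^2\lesssim m^2\sum_i\frac{\chi_i\alpha_i^2}{t_i}.\tag{9}$$

**Lower bound.** Require that the coefficients $\alpha_i$ of $\bar p$ vanish for $i<j$. These are at most $j-1$ conditions on $p$. By (9), $|\bar p|_M^2\lesssim m^4\chi_j\|\bar p\|_L^2$. Lemma 4.2 then gives $|p|_M^2\lesssim m^4\chi_j\|p\|_S^2$. Thus $\lambda_j\gtrsim m^{-4}\chi_j^{-1}$.

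**Upper bound.** Since $\lambda_j\le d$, we may assume that $\chi_j$ exceeds a large constant times $m^3$. Let $q$ lie in the span of $\mathbf 1_{U_1},\dots,\mathbf 1_{U_j}$. By (9), $\|q\|_L^2\lesssim m^3\chi_j^{-1}|q|_M^2$. Then (5) gives $|Jq|_M\ge\frac12|q|_M$, so the functions $Jq$ span a $j$-dimensional subspace of $Q_h/\mathbb R$. By Lemma 4.2, (5) and (7),
$$\|Jq\|_S^2\lesssim n^4\|q\|_L^2\lesssim n^4m^3\chi_j^{-1}|Jq|_M^2 .$$

**Iteration count.** A nonzero eigenvalue $t$ of $\operatorname{diag}(A,M)^{-1}\mathcal A$ satisfies $t=1$ or $t(t-1)=\lambda_j$ for some $j$. Let $j_*<m$ be the number of ratios larger than $1$. With $s=t(t-1)$, use the residual polynomial
$$(1-t)\,(1-s/d)^k\prod_{j\le j_*}(1-s/\lambda_j).$$
On the nonzero spectrum its modulus is at most $3\exp(-k/(Cdn^{4d}))\prod_{j\le j_*}(Cdn^{4d}\chi_j)$. This is below $\epsilon$ for a degree $2k+2j_*+1$ of the stated size. ∎

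## 6. Multilevel approximation and preconditioning

### 6.1 From one scale to the next

We treat two families of matrices together:
$$T_H=G_H+\sigma H^{-2}F^TL^{-1}F,\qquad\widehat T_H=\operatorname{Sc}(T_H,\Gamma_H).$$
In the first, $\sigma=1$ and $\mathcal P=\mathcal R$. In the second, $\sigma=0$, the last term is absent, and $\mathcal P$ may contain polynomials of degree two. Note that $\widehat T_1=T_1$. The recursion below uses Chebyshev acceleration at each level, as in [14, 25].

Let $\Delta_i$ be the scalar Laplacian of all grid edges in the block $\Omega_i$, with weights $\mu_e$. Let $\Theta_i$ be the matrix of $|\cdot|_{y_i,H}^2$ on $\mathcal P$. Each edge lies in at most four blocks. So (4) and (6) give
$$T_H\simeq\sum_i\Delta_i\otimes\Theta_i+W_H,\qquad W_H=\sigma H^{-2}F_H^TL^{-1}F_H.\tag{10}$$
The term $W_H$ involves only $\Gamma_H$.

**Lemma 6.1.** *Let $H\lesssim n$ and $R$ be positive integers, and suppose that $\widehat T_{RH}$ is solvable at cost $w$. After $\tilde O(n^d)$ further operations, $\widehat T_H$ is solvable at cost*
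$$O(R^2)\big(w+\tilde O(n^d/H)\big).$$

*Proof.* **Step 1: applying a matrix equivalent to $\widehat T_H$.** The Schur complement of the right side of (10) on $\Gamma_H$ is obtained by replacing each $\Delta_i$ with its Schur complement on $\partial\Omega_i$. Sparsify these by Theorem 3.1(b).

In $W_H$, only the principal submatrix of $L^{-1}$ on the voxels touching $\Gamma_H$ occurs. It is the inverse of a Schur complement of $L$. Approximate it by Theorem 3.1(b) and (a), including the grounded voxel in $Y$.

This gives a symmetric operator equivalent to $\widehat T_H$, which can be applied in $\tilde O(n^d/H)$ operations.

**Step 2: solving $U=\operatorname{Sc}(T_{RH},\Gamma_H)$.** Use (10) with blocks of side $RH$. Since $\Gamma_{RH}\subset\Gamma_H$,
$$U\simeq U'=\sum_i\Delta_i'\otimes\Theta_i+W_{RH}.$$
Here $\Delta_i'$ is a sparsified Schur complement of $\Delta_i$ on the vertices of $\Omega_i$ that lie in $\Gamma_H\cup\partial\Omega$. Together these graphs have $\tilde O(n^d/H)$ edges. Moreover, $\operatorname{Sc}(U',\Gamma_{RH})\simeq\widehat T_{RH}$.

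Apply Lemma 3.3 to each $\Delta_i'$, with $Y$ the set of vertices on $\partial\Omega_i$. Use the same scalar extension for every coordinate of $\mathcal P$. This defines an extension $\mathcal E$ from $\Gamma_{RH}$ to $\Gamma_H$. In each block it commutes with a change of basis that diagonalizes $\Theta_i$, and it does not alter the term $W_{RH}$. Hence $\|\mathcal Ey\|_{U'}\lesssim\|y\|_{\widehat T_{RH}}$.

Write any $x$ as $x_0+\mathcal Ey$, with $y=x|_{\Gamma_{RH}}$. Since $\|y\|_{\widehat T_{RH}}\lesssim\|x\|_{U'}$, we obtain
$$\|x\|_{U'}^2\simeq\|x_0\|_{U'}^2+\|y\|_{\widehat T_{RH}}^2 .$$
On the vectors $x_0$, which vanish on $\Gamma_{RH}$, the matrix $U'$ is a direct sum of grounded Laplacians tensored with the $\Theta_i$. By (1) and Theorem 3.1(a), $U$ is solvable at cost $w+\tilde O(n^d/H)$.

**Step 3: comparing the scales.** If $\sigma=0$, then $T_H\le T_{RH}\le R^4T_H$. If $\sigma=1$, the polynomials are affine, and $R^{-2}T_H\le T_{RH}\le R^2T_H$. Take Schur complements on $\Gamma_H$. In both cases $U$ and $\widehat T_H$ have relative condition number at most $R^4$. Now apply (2), with $\epsilon=1/2$, to the operators of Steps 1 and 2. ∎

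### 6.2 The planar case

In two dimensions we stop the recursion early and factor the coarse matrix.

**Lemma 6.2.** *Let $d=2$, $\sigma=0$ and $H\lesssim n$. After $\tilde O\big(n^2H+(n^2/H)^{\omega/2}\big)$ operations, $\widehat T_H$ is solvable at cost $\tilde O(n^2/H)$.*

*Proof.* In each of the $O(n^2/H^2)$ blocks, apply Theorem 3.1(c) with $Y$ the set of vertices on $\partial\Omega_i$. This gives a minor with Laplacian $\Delta_i''$ and $\tilde O(H)$ edges.

Its accuracy can be checked in $\tilde O(H^3)$ operations. Compute $\operatorname{Sc}(\Delta_i,Y)$ by Theorem 3.2 and $O(H)$ solves, and do the rest by dense elimination. Repeating until the check succeeds, $O(\log N)$ attempts suffice with high probability.

The block graphs together form a planar multigraph, namely the grid with some edges doubled. They meet only in boundary vertices, which the minors keep distinct. The union of the minors is therefore a minor of this multigraph, so it is planar. It has $\tilde O(n^2/H)$ vertices.

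Factor $\sum_i\Delta_i''\otimes\Theta_i$, with zero values on $\partial\Omega$, by Theorem 3.2. By (10), the principal submatrix of its inverse on $\Gamma_H$ is equivalent to $\widehat T_H^{-1}$. ∎

A stream function reduces the case $\sigma=1$ to the case $\sigma=0$.

**Lemma 6.3.** *Let $d=2$, and let $G^*$ be the matrix $G_1$ for the space $\mathcal P=\{X:\operatorname{curl}X\in\mathcal R\}$. In the coordinates $r_z=\operatorname{curl}X_z$ and $\psi_z=X_z(z)$, the Schur complement of $G^*$ on $r$ is equivalent to $G+F^TL^{-1}F$.*

*Proof.* Faces are now edges. Let the interior edge $f$ run from $z=z(f)$ to $z'$. The matrix $F$ does not depend on the orientations of the normals. So we may orient $\nu_f$ such that
$$\Phi_f:=\int_fr_z\cdot\nu_f=X_z(z')-X_z(z).$$
Put $[\psi]_f=\psi_{z'}-\psi_z$. Then $(X_{z'}-X_z)(z')=[\psi]_f-\Phi_f$. Also $|X|_{x,1}^2=X(x)^2+|\operatorname{curl}X|_{x,1}^2$. Hence (4) gives
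$$\|X\|_{G^*}^2\simeq\|r\|_G^2+\sum_f\mu_f([\psi]_f-\Phi_f)^2 .$$

The vectors $([\psi]_f)$, with $\psi=0$ on $\partial\Omega$, are orthogonal to the vectors $([q]_f)$, because the jumps of $q$ cancel around each interior vertex. These two spaces have dimensions $(n-1)^2$ and $n^2-1$. Their sum is $2n(n-1)$, the number of interior edges, so they are orthogonal complements. By duality,
$$\min_\psi\sum_f\mu_f([\psi]_f-\Phi_f)^2=\sup_q\frac{\big(\sum_f[q]_f\Phi_f\big)^2}{\|q\|_L^2}=\|Fr\|_{L^{-1}}^2 .\qquad∎$$

### 6.3 Proof of Theorem 1.2

**The network solvers.** Put
$$\alpha=\theta-d\in(0,1],\qquad k=\lceil1/\eta\rceil,\qquad R=\lceil n^{\alpha/k}\rceil,\qquad H_*=R^k .$$
Then $n^\alpha\le H_*\le2^kn^\alpha$ and $R\le2n^\eta$.

Suppose that $\widehat T_{H_*}$ is solvable at cost $w_*$. Apply Lemma 6.1 with $H=R^{k-1},\dots,R,1$. The number of levels depends only on $\eta$, so constant factors lost at each level are harmless. We find that $T_1$ is solvable at cost
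$$\tilde O\Big(H_*^2w_*+\sum_{j<k}R^{2j+2}\,n^dR^{-j}\Big)=\tilde O\big(H_*^2w_*+RH_*n^d\big).\tag{11}$$

If $d=3$, then $\alpha=1$ and $\Gamma_{H_*}$ is empty. So $w_*=0$, and (11) is $\tilde O(n^{4+\eta})$ for both values of $\sigma$.

If $d=2$ and $\sigma=0$, Lemma 6.2 gives $w_*=\tilde O(n^2/H_*)$. So (11) is $\tilde O(n^{\theta+\eta})$. The construction takes $\tilde O(n^\theta)$ operations, because $\alpha=2(\omega-2)/(\omega+2)$ satisfies
$$2+\alpha=(2-\alpha)\,\omega/2=\theta .$$
This applies both to $G$ and to $G^*$.

With Lemma 6.3, we conclude that in both dimensions $G$ and $G+F^TL^{-1}F$ are solvable at cost $\tilde O(n^{\theta+\eta})$.

**The matrix $\Sigma$.** Fix $Z\simeq L^{-1}$ by Theorem 3.1(a). Put
$$T'=G+F^TZF,\qquad\Sigma'=Z^{-1}+FG^{-1}F^T\simeq\Sigma .$$
We can apply $T'$ in $\tilde O(n^d)$ operations, and we have just constructed a preconditioner for it. So (2) gives an operator $Z'$ with $(1-n^{-4})T'^{-1}\le Z'\le T'^{-1}$. The Woodbury identity reads
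$$\Sigma'^{-1}=Z-ZFT'^{-1}F^TZ .$$
In particular, the subtracted term is at most $Z$. By (7),
$$\Sigma'^{-1}\le Z-ZFZ'F^TZ\le\Sigma'^{-1}+n^{-4}Z\lesssim\Sigma'^{-1}.$$
Thus $\Sigma$ is solvable at cost $\tilde O(n^{\theta+\eta})$.

**The finite element blocks.** By scaling on each simplex, $M\simeq\operatorname{diag}M$. Likewise, as in [13], $A_0$ is equivalent to $d$ copies of a grounded Laplacian with $O(N)$ edges. To form it, join all pairs of quadratic nodes of each simplex by an edge of weight $\mu_Kh^{d-2}$, where $h$ is the diameter of the simplex and $K$ is its voxel. So $M$ and $A_0$ are solvable at cost $\tilde O(N)$.

The matrices $E$ and $J$ have $O(N)$ nonzero entries. Lemmas 4.1(d) and 4.2 now give $P_A$ and $P_S$ at the stated cost. There are polynomially many randomized calls, so a union bound gives the stated probability.

**Convergence.** The eigenvalues of $\operatorname{diag}(A,S)^{-1}\mathcal A$ belong to $\{1,(1\pm\sqrt5)/2\}$, by [26]. Hence the eigenvalues of $\operatorname{diag}(P_A,P_S)\mathcal A$ have moduli $\simeq1$, and the preconditioned residual norm is equivalent to the error norm in the theorem. MINRES therefore converges at a rate that depends only on $\gamma,\eta,\omega$. ∎

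## 7. Conclusions

For hinge-free viscosities on a square or cube, the outliers of the standard preconditioner correspond to enclosed pockets of low viscosity. The same systems can be solved faster than by nested dissection, whatever the contrast. Both results rest on the cancellation in Theorem 4.3. Several questions remain open.

- **Nearly linear time.** Each level of the recursion divides the size by $R$ but needs $R^2$ iterations. The second factor $R$ comes from rotations. We do not know whether this loss can be avoided for the stress form.
- **Practical versions.** The algorithm is analysed in exact arithmetic, and it has not been implemented. Its constants are not small.
- **Sharp prefactors.** The powers of $n$ in Theorem 1.3 were not optimized. For smooth Arrhenius viscosities one may look for exact asymptotics of the outliers.
- **Other settings.** Free-slip walls, curved domains and viscosities with checkerboard contacts are not covered.
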